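# Minimax mean squared error for network interference under $t$-wise independent assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $t\ge2$ and $p\in(0,1)$, this paper determines the minimax rate for the all-treated-versus-all-control effect when the experimenter knows the interference graph and may use any design under which every $t$ assignments are independent Bernoulli$(p)$ variables. Suppose there are $n$ units, degrees at most $d$, interactions of order at most $\beta$, and outcomes or coefficient masses bounded by $B$. Up to constants depending only on $(t,p)$, the mean squared error on the hardest graph is

$$B^2\min\left\{1,\frac{d^{\,1+\min\{k_\star,\lfloor t/2\rfloor\}}}{n}\right\},$$

where $k_\star$ is the exposed order that governs the known frontier $B^2\min\{1,d^{1+k_\star}/n\}$ for Bernoulli assignment. The constants are uniform in $\beta$, so the result covers arbitrary neighborhood interference.

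The upper bound comes from an explicit design. On every graph it is exactly $(2k+1)$-wise independent, and it supports an unbiased estimator with risk $O(B^2d^{k+1}/n)$ for bounded outcomes of any order. The Bernoulli frontier can therefore be attained without the low-order assumption, by a design that agrees with Bernoulli assignment on every set of $2k_\star+1$ units.

On large complete blocks, with sufficiently many blocks, the sharp constant is found for $t=2k$ and unrestricted bounded outcomes. For odd $k$ it is the constant of the order-$k$ SNIPE estimator. Finally, every $2(\beta+k_\star)$-wise independent design has the Bernoulli frontier. For the fair coin and $d\ge2\beta$, one order less can make consistent estimation impossible.

## 1 Introduction

Under Bernoulli assignment, a total treatment effect can be estimated on a network of large degree only with help from an outcome model. A neighborhood of size $d$ is fully treated with probability $p^d$, so a model-free analysis needs exponentially many units. Low-order polynomial models remove this cost [Cortez-Rodriguez et al., 2023]. For interactions of fixed order $\beta$, CausalSmith [2026] shows that the minimax risk is of order

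$$B^2\min\left\{1,\frac{dA_d}{n}\right\}\asymp B^2\min\left\{1,\frac{d^{1+k_\star}}{n}\right\}.\tag{1}$$

Here $A_d$ is the second moment of the complete-block SNIPE score. The exposed order $k_\star$ is $\min\{\beta,d\}$, reduced by one when that number is even and $p=1/2$.

Both halves of the proof of (1) use only low-order moments of the assignment. This paper asks what happens when those moments are kept and the rest of the design is left free. Such a design preserves the mean and variance of every statistic of sufficiently low degree in the assignments. Can it also make the low-order assumption unnecessary?

A small example suggests that it can. Take $m$ disjoint complete blocks of size $d$, with $pd$ an integer, and assign the blocks independently as follows:

- with probability $p/d$, treat the whole block;
- with probability $(1-p)/d$, treat none of it;
- otherwise, treat a uniformly random subset of size $pd$.

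The treated count $K$ has the binomial mean and variance, so the design is pairwise independent. The first-order SNIPE score $(K-pd)/\{p(1-p)\}$ equals $d/p$, $-d/(1-p)$ and $0$ in the three cases. These are exactly the Horvitz–Thompson weights. Under this design, first-order SNIPE is thus unbiased for interactions of every order, and its Bernoulli risk bound $B^2A_d/m$ continues to hold.

The main result extends this exchange to all graphs and all fixed orders of independence. Theorem 1 shows that the best $t$-wise independent design has worst-case risk of order

$$B^2\min\left\{1,\frac{d^{1+\kappa}}{n}\right\},\qquad\kappa=\min\{k_\star,\lfloor t/2\rfloor\}.$$

The order of the outcomes and the order of independence enter only through their minimum.

The difficulty on a general graph is overlap. One must force some neighborhoods to be fully treated and others to be fully untreated, while exactly cancelling every correlation of order at most $t$ that this creates. Randomizing disjoint neighborhoods separately can lose a factor of $d$. The design of Theorem 2 instead moves a vector of treatment probabilities one neighborhood at a time. A rare jump sends the neighborhood to all ones or all zeros, and a frequent small perturbation cancels the moments of that jump. Small perturbations from overlapping neighborhoods can be superposed, and this recovers the factor $d$.

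The resulting bound is graph-specific. For $t=3$ it shows that, on every graph, bounded outcomes of arbitrary order can be handled at a constant multiple of the worst-case risk that first-order SNIPE has under additivity (Corollary 1). Theorem 3 gives the sharp constant on complete blocks. Theorem 4 treats a design that is imposed rather than chosen, and finds how much independence guarantees (1).

Section 2 reviews related work, and Section 3 defines the model and the design. Section 4 states the results and Section 5 discusses them. The proofs are in the appendices.

## 2 Related work

The setting is design-based inference with neighborhood interference [Horvitz and Thompson, 1952, Aronow and Samii, 2017]. The low-order model and SNIPE are due to Cortez-Rodriguez et al. [2023], and Eichhorn et al. [2024] extend the estimator to other designs. The closest work is CausalSmith [2026], which proves (1) and introduces $A_d$ and $k_\star$. The lower bound in Theorem 1 uses that paper's cosine-squared block prior with a different perturbation.

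A second literature chooses the design under arbitrary neighborhood interference. Cluster randomization [Ugander et al., 2013] introduces strong pairwise correlation. The conflict graph design of Kandiros et al. [2024] has risk $O(d^2/n)$ on graphs of degree $d$, and needs only a second-moment bound on the outcomes. Kandiros et al. [2026] and Karwa and Airoldi [2026] develop minimax theories over all designs. The latter also study restricted classes of designs, such as those with a treatment budget. These works do not impose $t$-wise independence, and we know of no earlier minimax result for that class under interference. For uniformly bounded outcomes, Theorem 2 attains the order $d^2/n$ with a design that is exactly 3-wise independent. Its rule for ordering units and resolving conflicts is adapted from the conflict graph design.

For a single set of $d$ bits and fixed $t$ and $p$, the largest probability that $t$-wise independent bits are all one is of order $d^{-\lfloor t/2\rfloor}$. The upper bound is due to Benjamini et al. [2012] and the matching construction to Peled et al. [2011]; see also Berend et al. [2024]. The example above and Theorem 3 use a two-sided version of their moment problem. Those papers do not treat overlapping sets, which are the subject of Theorem 2.

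The construction borrows two further ideas. Moving treatment probabilities along a martingale underlies the cube method [Deville and Tillé, 2004] and the Gram–Schmidt walk design [Harshaw et al., 2024]. Here all products of at most $t$ probabilities are martingales too. Cancelling low-order moments with a polynomial density appears in O'Donnell and Zhao [2018] and, along a hidden Gaussian direction, in Diakonikolas et al. [2017].

## 3 Setup and assumptions

Potential outcomes are fixed, and expectations are over the design. The population is $V_n=\{1,\dots,n\}$. Write $q=1-p$ and $x_S=\prod_{j\in S}x_j$, and let $e_r$ be the $r$th elementary symmetric polynomial.

**Assumption 1** (Limited independence). *The law of $Z\in\{0,1\}^{V_n}$ satisfies $\mathbb E Z_S=p^{|S|}$ whenever $|S|\le t$. Equivalently, any $t$ assignments are independent Bernoulli$(p)$ variables. The set of such designs is $\mathcal D_t$.*

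**Assumption 2** (Known neighborhoods). *A directed graph $G$, known before assignment, gives each unit a neighborhood $N_i\subseteq V_n$, and*

$$Y_i(z)=\sum_{S\subseteq N_i}c_{i,S}z_S.$$

Every function of the assignments in $N_i$ has a unique expansion of this form. The observed outcomes are $Y_i(Z)$. The estimand is $\tau_n=n^{-1}\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}$.

**Definition 1** (Degrees and overlaps). *Put*

$$d_i=|N_i|,\qquad o_j=\#\{i:j\in N_i\},\qquad w_i=\sum_{j\in N_i}o_j=\sum_{l\in V_n}|N_i\cap N_l|.$$

*The class $\mathcal G_{n,d}$ consists of the graphs with all $d_i\le d$ and all $o_j\le d$. The complete-block graph has $m=\lfloor n/d\rfloor$ disjoint blocks of size $d$. A unit in a block has that block as its neighborhood, and the remaining units have empty neighborhoods. The assignment vector of block $b$ is $Z_b$.*

**Definition 2** (Schedule classes). *The class $\mathcal C^\infty(G,B)$ contains all schedules with $|Y_i(z)|\le B$ for all $i$ and $z$. The subclass $\mathcal C^\infty_\beta(G,B)$ also requires $c_{i,S}=0$ for $|S|>\beta$. The coefficient-mass class $\mathcal C^{\ell_1}_\beta(G,B)\subseteq\mathcal C^\infty_\beta(G,B)$ further requires $\sum_S|c_{i,S}|\le B$ for all $i$.*

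**Definition 3** (Exposed order, block energy and SNIPE). *For $d,\beta\ge1$, let $\Delta_r=q^r-(-p)^r$, and let $k_\star$ be the largest $r\le\min\{\beta,d\}$ with $\Delta_r\ne0$. Put*

$$A_{d,\beta}=\sum_{r=1}^{k_\star}\binom dr\frac{\Delta_r^2}{(pq)^r},\qquad\widehat\tau^{\rm SNIPE}_n=\frac1n\sum_iY_i(Z)\sum_{r=1}^{k_\star}\frac{\Delta_r}{(pq)^r}\,e_r\big((Z_j-p)_{j\in N_i}\big).$$

The energy $A_{d,\beta}$ is the quantity $A_d$ in (1). We use the following result of CausalSmith [2026, Theorem 2]. Under Bernoulli assignment, for $G\in\mathcal G_{n,d}$ and every schedule in $\mathcal C^\infty_\beta(G,B)$, SNIPE is unbiased and

$$\mathbb E(\widehat\tau^{\rm SNIPE}_n-\tau_n)^2\le B^2dA_{d,\beta}/n.\tag{2}$$

On complete blocks with $n=md$, its worst-case risk equals $B^2A_{d,\beta}/m$.

**Definition 4** (Minimax risk). *For $\bullet\in\{\ell_1,\infty\}$,*

$$R^\bullet_t=\sup_{G\in\mathcal G_{n,d}}\ \inf_{D\in\mathcal D_t}\ \inf_{\widehat\tau}\ \sup_{Y\in\mathcal C^\bullet_\beta(G,B)}\mathbb E_D(\widehat\tau-\tau_n)^2.$$

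*The estimator may be any measurable function of $G$, $Z$ and the observed outcomes.*

The next three definitions construct the design. Fix $k\ge1$, put

$$\delta=\tfrac12\min\{p,q\},\qquad\Gamma=1+\delta^{-(2k+1)},$$

and let $\eta\in(0,1]$ be the constant of Lemma 1, which depends only on $k$.

**Definition 5** (Neutral move). *Given a nonempty finite set $N$, a direction $v\in[-1,1]^N$ and step lengths $\ell\in(0,1]^N$, put*

$$Q=\sum_{j\in N}\ell_j^{-2},\qquad\rho=\frac{\eta}{2Q^k},\qquad u_j=\frac{v_j}{\ell_j\sqrt Q},\qquad\lambda_r=-\frac{\rho Q^{r/2}}{1-\rho}\cdot\frac{1+(-\delta)^r\delta^{-(2k+1)}}{\Gamma}.$$

*Let $\varepsilon\in\{-1,1\}^N$ have mass function*

$$2^{-|N|}\Big\{1+\sum_{r=1}^{2k}\lambda_re_r(u\varepsilon)+\eta\,e_{2k+2}(u\varepsilon)\Big\},\tag{3}$$

*where products of vectors are coordinatewise. The neutral move is the random vector*

$$\xi=\begin{cases}v&\text{with probability }\rho/\Gamma&\text{(jump)},\\-\delta v&\text{with probability }\rho-\rho/\Gamma&\text{(recoil)},\\\ell\varepsilon&\text{with probability }1-\rho&\text{(shake)}.\end{cases}$$

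Lemma 2 shows that $\mathbb E\xi_S=0$ for $1\le|S|\le2k+1$. The recoil cancels the top moment of the jump, and the shake cancels what remains at lower orders.

**Definition 6** (Planting design). *Label the units so that $w_1\ge w_2\ge\cdots$. Units with $N_i=\varnothing$ have no treatment effect and are skipped in all steps and sums below. Put*

$$\alpha_i=\frac{d_i}{w_i}\in(0,1],\qquad a_{ij}=\frac1{2\sqrt{1+\alpha_io_j}}.$$

*Start from $P_j=p$ and $x_j=0$ for all $j$. For $i=1,2,\dots$, do the following.*

1. *Draw a uniform variable $U_i$ on $(0,1)$ and a fair bit $y_i$, independently of each other and of the past. Unit $i$ holds a ticket, written $T_i=1$, if $U_i\le1/(2w_i)$.*
2. *Call $i$ free, written $I_i=1$, if no $l<i$ with $N_l\cap N_i\neq\varnothing$ holds a ticket. Put $\ell_j=\delta a_{ij}(1-x_j^2)/2$ for $j\in N_i$, and let $Q_i$ and $\rho_i$ be the resulting values of $Q$ and $\rho$.*
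3. *If $i$ is free and $U_i\le\alpha_i$, add to $(P_j)_{j\in N_i}$ the neutral move with step lengths $\ell$ and direction $v_j=y_i-P_j$. Choose the jump if $U_i\le\alpha_i\rho_i/\Gamma$, the recoil if $\alpha_i\rho_i/\Gamma<U_i\le\alpha_i\rho_i$, and the shake otherwise.*
4. *After a shake, and only then, add $\ell_j\varepsilon_j/\delta$ to $x_j$ for each $j\in N_i$.*

*Finally, draw $Z_j\sim\mathrm{Bernoulli}(P_j)$ independently.*

**Definition 7** (Planting estimator). *Let $J_i^y$ indicate that unit $i$ jumps with $y_i=y$. Put $\bar I_i=\Pr(I_i=1)$ and $\phi_i=\alpha_i\rho_i/(2\Gamma)$, and define*

$$\widehat\tau_n^{\rm pl}=\frac1n\sum_iW_iY_i(Z),\qquad W_i=\frac{J_i^1-J_i^0}{\bar I_i\phi_i}.$$

### 3.1 Discussion of the assumptions

Assumption 1 fixes the expectation of every polynomial of degree at most $t$ in $Z$. With $t=2$, for example, the usual Horvitz–Thompson estimator keeps its Bernoulli variance if interference turns out to be absent. With $t\ge n$, only Bernoulli assignment remains.

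The design may depend on the graph. This is a real requirement, since Bernoulli assignment needs the graph only at the analysis stage.

The weights $W_i$ use the recorded internal randomness of the design. Replacing them by $\mathbb E[W_i\mid Z]$ gives an estimator of the kind allowed in Definition 4. The replacement preserves unbiasedness and, by Jensen's inequality, does not increase the risk.

## 4 Main results

The results cover four questions.

| Question | Answer | Location |
|---|---|---|
| Best design, hardest graph | exponent $1+\min\{k_\star,\lfloor t/2\rfloor\}$ | Theorem 1 |
| A given graph, no order assumption | an explicit design and risk bound | Theorem 2, Corollary 1 |
| Complete blocks, $t=2k$ | the sharp constant | Theorem 3 |
| An imposed design | $t=2(\beta+k_\star)$ suffices, sharply for the fair coin | Theorem 4 |

**Theorem 1** (Frontier under limited independence). *Fix $t\ge2$ and $p\in(0,1)$. There are constants $0<c\le C$, depending only on $(t,p)$, such that for all $1\le d\le n$, $\beta\ge1$ and $B>0$,*

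$$cB^2\min\Big\{1,\frac{d^{1+\kappa}}n\Big\}\le R_t^{\ell_1}\le R_t^\infty\le CB^2\min\Big\{1,\frac{d^{1+\kappa}}n\Big\},\qquad\kappa=\min\{k_\star,\lfloor t/2\rfloor\}.$$

Taking $\beta=d$ removes the order restriction and gives the rate $B^2\min\{1,d^{1+\lfloor t/2\rfloor}/n\}$. For a given $\beta$, the theorem says that the degree exponent of Bernoulli assignment can be improved within $\mathcal D_t$ exactly when $t<2k_\star$.

The upper bound rests on the next theorem, which restricts neither the degrees nor the interaction order.

**Theorem 2** (Planting design). *Fix $k\ge1$ and $p\in(0,1)$. There is a constant $C$, depending only on $(k,p)$, such that the following hold for every graph $G$ on $V_n$.*

- ***(Independence.)*** *The planting design belongs to $\mathcal D_{2k+1}$.*
- ***(Risk.)*** *For every schedule in $\mathcal C^\infty(G,B)$, the planting estimator is unbiased and*

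$$\mathbb E(\widehat\tau^{\rm pl}_n-\tau_n)^2\le\frac{CB^2}{n^2}\sum_i|N_i|^{k-1}\sum_l|N_i\cap N_l|.$$

*In particular, the risk is at most $CB^2d^{k+1}/n$ on $\mathcal G_{n,d}$.*

Choosing $k=k_\star$ gives the rate (1) with no low-order assumption. For $k=1$ the comparison holds graph by graph.

**Corollary 1** (Comparison with additive interference). *Fix $p\in(0,1)$. On every graph, the 3-wise independent planting design and its estimator have worst-case risk over $\mathcal C^\infty(G,B)$ at most $C_p$ times the worst-case risk of first-order SNIPE over $\mathcal C^{\ell_1}_1(G,B)$ under Bernoulli assignment.*

On complete blocks the comparison can be made sharp.

**Theorem 3** (Complete-block constant). *Fix $k\ge1$, $p\in(0,1)$ and $B>0$, and put*

$$\Lambda_{d,k}=\binom dk\frac{(p^k+q^k)^2}{(pq)^k}.$$

*Let $G$ be the complete-block graph with $n=md$. If $d\to\infty$ and $m/d^k\to\infty$, then*

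$$\inf_{D\in\mathcal D_{2k}}\ \inf_{\widehat\tau}\ \sup_{Y\in\mathcal C^\infty(G,B)}\mathbb E_D(\widehat\tau-\tau_n)^2=(1+o(1))\frac{B^2\Lambda_{d,k}}m.$$

*If $k$ is odd, then $\Lambda_{d,k}/A_{d,k}\to1$.*

For odd $k$, the right side is asymptotically the exact worst-case risk of order-$k$ SNIPE under Bernoulli assignment. In this regime, a well-chosen $2k$-wise independent design replaces the order-$k$ assumption with no loss in the leading constant.

The last result concerns all designs in $\mathcal D_t$, including unfavorable ones.

**Theorem 4** (Independence that guarantees the frontier). *Fix $\beta\ge1$, let $1\le d\le n$ and $B>0$, and put $t_\star=2(\beta+k_\star)$.*

- ***(Sufficiency.)*** *For every $p\in(0,1)$, $D\in\mathcal D_{t_\star}$, $G\in\mathcal G_{n,d}$ and schedule in $\mathcal C^\infty_\beta(G,B)$, SNIPE has the same mean and risk as under Bernoulli assignment. With $D$ fixed, the minimax risk over $\mathcal G_{n,d}$ and either order-$\beta$ class has order (1), with constants depending only on $(\beta,p)$.*
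- ***(Sharpness.)*** *Let $p=1/2$ and $d\ge2\beta$, and let $G$ be the complete-block graph. Under some $D\in\mathcal D_{t_\star-1}$, every estimator has worst-case risk at least $B^2/(8\cdot9^\beta)$ over $\mathcal C^{\ell_1}_\beta(G,B)$, however large $n$ is.*

## 5 Discussion and extensions

The block energy has a second meaning. Let $h$ be the order-$k$ block score divided by $A_{d,k}$, so that $h(\mathbf 1)-h(\mathbf 0)=1$ and $\mathbb Eh^2=1/A_{d,k}$ under Bernoulli assignment. The second identity holds under every $2k$-wise independent law. If such a law gives probabilities $\omega_1$ and $\omega_0$ to the all-treated and all-control assignments, the Cauchy–Schwarz inequality gives

$$1\le\Big(\frac1{\omega_1}+\frac1{\omega_0}\Big)\big\{\omega_1h(\mathbf 1)^2+\omega_0h(\mathbf 0)^2\big\}\le\Big(\frac1{\omega_1}+\frac1{\omega_0}\Big)\frac1{A_{d,k}}.$$

So $A_{d,k}$ is the cost of extrapolating an order-$k$ model, and it is also a lower bound on the cost of observing the two endpoints directly. For odd $k$, Theorem 3 shows that the two costs agree asymptotically.

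One experiment can also support both analyses. Suppose an analyst believes the order is $\beta$, and runs the planting design with $k=\beta+k_\star$. If the belief is right, SNIPE has exactly its Bernoulli risk, by Theorem 4. Whether or not it is right, the planting estimator is unbiased, with risk $O(B^2d^{k+1}/n)$ for bounded outcomes.

Independence has a price on graphs that cluster well. On complete blocks, cluster randomization has risk $O(B^2d/n)$. The lower bound of Theorem 1 is proved on that same graph, and shows that pairwise independence alone forces order $B^2\min\{1,d^2/n\}$.

### 5.1 Limitations and future work

The orders $t$ and $k$ are fixed. The constant in Theorem 2 is very large and has not been optimized, so the planting design is a rate result and is not ready for practice. Its graph-specific bound is not claimed to be optimal on each graph. The sharp constant is proved only for complete blocks and even $t$, and the threshold of Theorem 4 is shown to be sharp only for the fair coin. Variance estimation and limit laws for the planting estimator remain open.

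# Appendices

## A Proofs and auxiliary lemmas

The first two lemmas concern a single move. The next two concern the whole design, and the last constructs the block law used in Theorem 3.

**Lemma 1** (Tilted signs). *For each $k\ge1$ there is $\eta\in(0,1]$ with the following property. For every finite $N$, every $u\in\mathbb R^N$ with $\|u\|_2\le1$, and all $\lambda_1,\dots,\lambda_{2k}\in[-\eta,\eta]$, formula (3) is a probability mass function. Under it,*

$$\mathbb E\varepsilon_S=\lambda_{|S|}u_S\quad(1\le|S|\le2k),\qquad\mathbb E\varepsilon_S=0\quad(|S|=2k+1).$$

*Proof.* The functions $\varepsilon_S$ are orthonormal under the uniform law. This gives total mass one and the stated moments, so only nonnegativity needs proof.

Fix $\varepsilon$ and put $s=\sum_ju_j\varepsilon_j$, $M=\max\{1,|s|\}$ and $K=2k+2$. Write

$$F(\zeta)=\prod_j(1+\zeta u_j\varepsilon_j)e^{-\zeta u_j\varepsilon_j}=\sum_{l\ge0}\gamma_l\zeta^l.$$

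For complex $w$ we have $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$. Hence $|F|\le e^{1/2}<2$ on the unit circle, and Cauchy's estimate gives $|\gamma_l|\le2$. Also $\gamma_0=1$.

Comparing coefficients in $\sum_re_r(u\varepsilon)\zeta^r=e^{\zeta s}F(\zeta)$ gives

$$e_r(u\varepsilon)=\sum_{l=0}^r\gamma_l\frac{s^{r-l}}{(r-l)!}.$$

Therefore $|e_r(u\varepsilon)|\le6M^r$. Since $K$ is even, $s^K\ge M^K-1$, and so

$$e_K(u\varepsilon)\ge\frac{M^K}{K!}-7M^{K-1}.$$

The expression in braces in (3) is thus at least

$$1+\eta\Big\{\frac{M^K}{K!}-(7+12k)M^{K-1}\Big\}.$$

The polynomial in $M$ is bounded below on $[1,\infty)$ by a constant depending only on $k$. A sufficiently small $\eta$ makes the whole expression nonnegative. ∎

Any marginal of (3) is given by the same formula with the omitted coordinates of $u$ deleted. The signs can therefore be drawn one at a time, and for fixed $k$ the design takes polynomially many arithmetic operations to sample.

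**Lemma 2** (Neutrality). *The move of Definition 5 is well defined. It satisfies $\mathbb E\xi_S=0$ for $1\le|S|\le2k+1$, and its signs satisfy $|\mathbb E\varepsilon_j|\le\ell_j$.*

*Proof.* Put

$$\mu_r=\frac{1+(-\delta)^r\delta^{-(2k+1)}}\Gamma.$$

Then $|\mu_r|\le1$ and $\mu_{2k+1}=0$. Since $Q\ge1$, we have $\rho\le1/2$, and so $|\lambda_r|\le2\rho Q^k=\eta$ for $r\le2k$. Since $|v_j|\le1$, we have $\|u\|_2\le1$. Lemma 1 therefore applies.

Let $|S|=r$. The jump and recoil together contribute $\rho\mu_rv_S$ to $\mathbb E\xi_S$. For $r\le2k$, the shake contributes

$$(1-\rho)\ell_S\lambda_ru_S=-\rho\mu_rv_S.$$

For $r=2k+1$, both contributions vanish. Finally,

$$|\mathbb E\varepsilon_j|=|\lambda_1u_j|\le\frac{2\rho}{\ell_j}\le\frac1{Q\ell_j}\le\ell_j,$$

because $Q\ge\ell_j^{-2}$. ∎

Let $\mathcal F_i$ be generated by the first $i$ steps of the design. The variables $I_i$, $Q_i$, $\rho_i$ and $\phi_i$ are $\mathcal F_{i-1}$-measurable.

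**Lemma 3** (Validity of the design). *Throughout Definition 6, $|x_j|<1$ and $P_j\in[0,1]$. After a jump or recoil on $N_i$, those coordinates of $P$ never change again. The design belongs to $\mathcal D_{2k+1}$.*

*Proof.*

1. **Shakes stay in range.** With $a=a_{ij}\le1/2$, a shake replaces $x=x_j$ by $x'=x+a(1-x^2)\varepsilon_j/2$. Expanding the square gives

$$1-x'^2=(1-x^2)(1-\psi),\qquad\psi=ax\varepsilon_j+\frac{a^2(1-x^2)}4.\tag{4}$$

If $|x|<1$, then $|\psi|\le a|x|+a^2(1-|x|)/2\le a\le1/2$. Hence $|x'|<1$, and the step lengths always lie in $(0,1]$.

2. **Large moves are final.** Since $Q_i\ge d_i$, we have $\alpha_i\rho_i\le\alpha_i/(2d_i)=1/(2w_i)$. A unit that jumps or recoils therefore holds a ticket, and no later unit whose neighborhood meets $N_i$ is free.

3. **Probabilities stay in range.** If $i$ is free, Step 2 shows that only shakes have touched $N_i$. So $P_j=p+\delta x_j$ on $N_i$, and a further shake preserves this relation. A jump sets $P_j=y_i$. A recoil leaves $|P_j-p|\le2\delta\le\min\{p,q\}$.

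4. **Moments.** Condition on $\mathcal F_{i-1}$ and $y_i$. The increment $\xi$ of $P$ is either zero or, with probability $I_i\alpha_i$, a neutral move supported on $N_i$. For $|S|\le2k+1$, Lemma 2 gives

$$\mathbb E\big[(P+\xi)_S\mid\mathcal F_{i-1},y_i\big]=\sum_{S'\subseteq S}P_{S\setminus S'}\,\mathbb E[\xi_{S'}\mid\mathcal F_{i-1},y_i]=P_S.$$

Thus $P_S$ is a martingale starting at $p^{|S|}$. The last draw is conditionally independent across units, so $\mathbb EZ_S=\mathbb EP_S=p^{|S|}$. ∎

**Lemma 4** (Size of the weights). *For every unit with $N_i\ne\varnothing$,*

$$\bar I_i\ge\tfrac12,\qquad\mathbb E\,\phi_i^{-1}\le C\,d_i^{k-1}w_i,$$

*where $C$ depends only on $(k,p)$.*

*Proof.*

1. **Being free.** At most $w_i$ neighborhoods meet $N_i$. The tickets are independent, and $w_l\ge w_i$ for $l<i$. Hence

$$\bar I_i=\prod_{l<i:\ N_l\cap N_i\ne\varnothing}\Big(1-\frac1{2w_l}\Big)\ge1-\frac{w_i}{2w_i}=\frac12.$$

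2. **Two budgets.** The definitions of $\alpha_i$ and $a_{ij}$ give

$$\sum_{i:\,j\in N_i}\alpha_ia_{ij}^2\le\sum_{i:\,j\in N_i}\frac1{4o_j}\le\frac14,\qquad\sum_{j\in N_i}a_{ij}^{-2}=4(d_i+\alpha_iw_i)=8d_i.\tag{5}$$

3. **Distance from the boundary.** Condition on $\mathcal F_{i-1}$, on $y_i$, and on a shake at step $i$. For $j\in N_i$, Lemma 2 gives $|\mathbb E\varepsilon_j|\le\ell_j\le a_{ij}$. The variable $\psi$ in (4) therefore has $\mathbb E\psi\le2a_{ij}^2$ and $\psi^2\le a_{ij}^2$. Taylor's theorem on $|\psi|\le1/2$ yields

$$\mathbb E(1-\psi)^{-2k}\le1+C_ka_{ij}^2.$$

A shake has conditional probability at most $\alpha_i$, and nothing else changes $x_j$. By the first budget in (5), at every stage,

$$\mathbb E(1-x_j^2)^{-2k}\le\prod_{i:\,j\in N_i}(1+C_k\alpha_ia_{ij}^2)\le e^{C_k/4}.$$

4. **Conclusion.** With $x$ evaluated just before step $i$,

$$Q_i=4\delta^{-2}\sum_{j\in N_i}a_{ij}^{-2}(1-x_j^2)^{-2}.$$

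Minkowski's inequality in $L^k$ and the second budget give $\mathbb EQ_i^k\le e^{C_k/4}(32\delta^{-2}d_i)^k$. Since $\phi_i^{-1}=4\Gamma Q_i^kw_i/(\eta d_i)$, the claim follows. ∎

For the next lemma and for Theorem 3, put

$$c_1=\frac{q^k}{p^k+q^k},\qquad c_0=\frac{p^k}{p^k+q^k}.$$

**Lemma 5** (Block law with two atoms). *Fix $k\ge1$, $p\in(0,1)$ and $\epsilon\in(0,1)$. For all sufficiently large $d$, there is a $2k$-wise independent Bernoulli$(p)$ law on $\{0,1\}^d$ under which the constant assignments have probabilities*

$$\omega_y=\Pr(Z=y\mathbf 1)=\frac{1-\epsilon}{c_y\Lambda_{d,k}},\qquad y\in\{0,1\}.$$

*Proof.*

1. **Reduction to a count.** It suffices to find $K\in\{0,\dots,d\}$ with mass $\omega_1$ at $d$, mass $\omega_0$ at $0$, and the first $2k$ moments of $\mathrm{Bin}(d,p)$. Treating a uniformly random subset of size $K$ then gives $\mathbb EZ_S=\mathbb E\binom K{|S|}/\binom d{|S|}=p^{|S|}$ for $|S|\le2k$.

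2. **The required moments.** Use the scale $X=(K-pd)/\sqrt{pqd}$. The binomial moments converge to the standard normal moments $\nu_r$. For $r<2k$, the two atoms contribute $O(d^{r/2-k})=o(1)$ to $\mathbb EX^r$. To $\mathbb EX^{2k}$ they contribute

$$\frac{d^k(q^{2k}\omega_1+p^{2k}\omega_0)}{(pq)^k}=\frac{(1-\epsilon)d^k}{\binom dk}\longrightarrow(1-\epsilon)k!.$$

The remaining mass, normalized to one, must therefore have a prescribed moment vector that converges to

$$\nu^*=\big(\nu_1,\dots,\nu_{2k-1},\ \nu_{2k}-(1-\epsilon)k!\big).$$

3. **The limit is an interior point.** The $k$-point Gauss–Hermite law has moments $\nu_1,\dots,\nu_{2k-1},\nu_{2k}-k!$. The last value holds because the square of the $k$th monic Hermite polynomial vanishes on the nodes and has normal mean $k!$. So $\nu^*$ is the moment vector of a mixture with weight $1-\epsilon$ on this law and weight $\epsilon$ on the normal law.

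   It follows that $\nu^*$ is interior to the convex hull of the curve $\{(x,x^2,\dots,x^{2k}):x\in\mathbb R\}$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with mean zero under a law of full support.

4. **Rounding.** The point $\nu^*$ is then interior to the convex hull of finitely many points of the curve. This persists when those points and $\nu^*$ are perturbed slightly. For large $d$, move each point to the nearest possible value of $X$; the corresponding counts lie strictly between $0$ and $d$. The resulting hull contains the prescribed moment vector, which supplies the required law. ∎

## B Verification note

The proofs in this paper have not been machine-checked. Besides elementary inequalities and Gauss–Hermite quadrature, they use three external results. The first is the Bernoulli bound (2).

The second is the Efron–Stein inequality [Efron and Stein, 1981], in the following form. If changing the $l$th of several independent Bernoulli$(\theta_l)$ variables changes $f$ by at most $b_l$, then $\operatorname{Var}f\le\sum_l\theta_lb_l^2$.

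The third is the van Trees inequality [Gill and Levit, 1995]. Suppose a regular one-parameter model has Fisher information at most $\mathcal I$. Suppose also that the prior has an absolutely continuous density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Then the Bayes squared error for the parameter is at least $1/(\mathcal I+\mathcal I_0)$.

## C Proofs of the main results

*Proof of Theorem 1.*

1. **Upper bound.** The zero estimator has risk at most $4B^2$. If $k_\star\le\lfloor t/2\rfloor$, use Bernoulli assignment and SNIPE. Then $A_{d,\beta}\le C_{t,p}d^\kappa$, and (2) gives risk at most $C_{t,p}B^2d^{1+\kappa}/n$. Otherwise, apply Theorem 2 with $k=\lfloor t/2\rfloor=\kappa$. Its design lies in $\mathcal D_{2k+1}\subseteq\mathcal D_t$, and Section 3.1 turns its estimator into one allowed by Definition 4. The inequality $R_t^{\ell_1}\le R_t^\infty$ follows from the inclusion of the classes.

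2. **A perturbation.** Let $G$ be the complete-block graph and fix any $D\in\mathcal D_t$. On a block, define

$$h_0(z)=\frac{e_\kappa(z_1-p,\dots,z_d-p)}{\binom d\kappa(1+p)^\kappa}.$$

This polynomial has coefficient mass at most one. Since $2\kappa\le t$, its second moment under $D$ is the Bernoulli one:

$$\mathbb E_Dh_0(Z_b)^2=\frac{(pq)^\kappa}{\binom d\kappa(1+p)^{2\kappa}}\le\Big(\frac\kappa d\Big)^\kappa=:V.$$

Put $h=h_0$ if $\kappa=k_\star$, and $h=z_1h_0$ if $\kappa<k_\star$. In both cases $h$ has order at most $\beta$, coefficient mass at most one, and $h^2\le h_0^2$.

The contrast $L=h(\mathbf 1)-h(\mathbf 0)$ is $\Delta_\kappa/(1+p)^\kappa\ne0$ in the first case and $q^\kappa/(1+p)^\kappa$ in the second. As $\kappa\le t/2$, there are only finitely many possible values. Hence $|L|\ge L_0>0$, with $L_0$ depending only on $(t,p)$.

3. **Two priors.** Draw independent baselines $H_1,\dots,H_m$ with density $f(s)=(2/B)\cos^2(\pi s/B)$ on $|s|\le B/2$. Give every unit of block $b$ the schedule

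$$H_b\pm\gamma h(z_b),\qquad\gamma=B\min\Big\{\frac12,\frac1{4\pi\sqrt{mV}}\Big\},$$

with one common sign, and give the remaining units outcome zero. These schedules lie in $\mathcal C_\beta^{\ell_1}(G,B)$. Their effects are $\pm\tau$, where $|\tau|=(md/n)\gamma|L|\ge\gamma L_0/2$.

4. **Distance between the data laws.** The function $\sqrt f$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/B^2$. Two translates of $f$ at distance $s$ therefore have unhalved squared Hellinger distance at most $\pi^2s^2/B^2$.

   Given $Z$, the block outcomes are independent, and squared Hellinger distance is subadditive over products. The law of $Z$ is the same under both priors. So the two data laws have squared Hellinger distance at most

$$\frac{4\pi^2\gamma^2}{B^2}\sum_b\mathbb E_Dh(Z_b)^2\le\frac{4\pi^2\gamma^2mV}{B^2}\le\frac14.$$

   Independence of the assignments across blocks is not used here. The total variation distance is at most $1/2$.

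5. **Conclusion.** For every real $s$, the average of $(s-\tau)^2$ and $(s+\tau)^2$ is at least $\tau^2$. Integrating against the minimum of the two data densities shows that every estimator has average risk at least $\tau^2/2\ge\gamma^2L_0^2/8$. Since $1/(mV)\ge d^{1+\kappa}/(\kappa^\kappa n)$, the lower bound follows, uniformly in $D$. ∎

*Proof of Theorem 2.*

1. **Reduction to the endpoints.** Lemma 3 gives the independence claim. It also shows that $J_i^y=1$ forces $Z_j=y$ for all $j\in N_i$. Hence

$$X_i:=W_iY_i(Z)=\frac{Y_i(\mathbf 1)J_i^1-Y_i(\mathbf 0)J_i^0}{\bar I_i\phi_i},$$

which is $\mathcal F_i$-measurable.

2. **Unbiasedness.** By construction, $\Pr(J_i^y=1\mid\mathcal F_{i-1})=I_i\phi_i$. Put $\vartheta_i=Y_i(\mathbf 1)-Y_i(\mathbf 0)$. Since $J_i^1J_i^0=0$ and $\bar I_i\ge1/2$,

$$\mathbb E[X_i\mid\mathcal F_{i-1}]=\frac{\vartheta_iI_i}{\bar I_i},\qquad\mathbb E[X_i^2\mid\mathcal F_{i-1}]\le\frac{8B^2}{\phi_i}.$$

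In particular $\mathbb EX_i=\vartheta_i$, so the estimator is unbiased. Its error splits as

$$n(\widehat\tau_n^{\rm pl}-\tau_n)=\underbrace{\sum_i\big(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}]\big)}_{E_1}+\underbrace{\sum_i\vartheta_i\Big(\frac{I_i}{\bar I_i}-1\Big)}_{E_2}.$$

3. **The martingale term.** Martingale differences are orthogonal, so Lemma 4 gives

$$\mathbb EE_1^2\le8B^2\sum_i\mathbb E\phi_i^{-1}\le CB^2\sum_id_i^{k-1}w_i.$$

4. **The ticket term.** The variable $E_2$ has mean zero and depends only on the independent tickets. Changing $T_l$ alters at most $w_l$ of its summands, each by at most $4B$. By the Efron–Stein inequality,

$$\mathbb EE_2^2\le\sum_l\frac{(4Bw_l)^2}{2w_l}=8B^2\sum_lw_l.$$

Combining the two bounds with $(E_1+E_2)^2\le2E_1^2+2E_2^2$ proves the risk bound. On $\mathcal G_{n,d}$ we have $d_i\le d$ and $w_i\le d^2$, which gives the last claim. ∎

*Proof of Corollary 1.* For the constant schedule $Y_i\equiv B$, first-order SNIPE equals $B(npq)^{-1}\sum_jo_j(Z_j-p)$ and $\tau_n=0$. Its Bernoulli risk is

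$$\frac{B^2}{pq\,n^2}\sum_jo_j^2=\frac{B^2}{pq\,n^2}\sum_iw_i.$$

This is a constant multiple of the bound in Theorem 2 with $k=1$. ∎

*Proof of Theorem 3.* Write $\Lambda=\Lambda_{d,k}$ and fix $\epsilon\in(0,1)$.

1. **Upper bound.** Assign the blocks independently from the law of Lemma 5. This design lies in $\mathcal D_{2k}$. Weight the mean outcome of a block by $1/\omega_1$ if it is fully treated, by $-1/\omega_0$ if it is fully untreated, and by zero otherwise. The average over blocks is unbiased. Since $c_0+c_1=1$, its variance is at most

$$\frac{B^2}m\Big(\frac1{\omega_1}+\frac1{\omega_0}\Big)=\frac{B^2\Lambda}{(1-\epsilon)m}.$$

2. **A constraint on every design.** Let $D\in\mathcal D_{2k}$ and $\omega_{b,y}=\Pr_D(Z_b=y\mathbf 1)$. The polynomial $e_k(Z_b-p\mathbf 1)$ has second moment $\binom dk(pq)^k$. Its values at $\mathbf 1$ and $\mathbf 0$ are $\binom dkq^k$ and $\binom dk(-p)^k$. Keeping only these two terms of the second moment gives

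$$c_1^2\omega_{b,1}+c_0^2\omega_{b,0}\le1/\Lambda.\tag{6}$$

3. **A prior.** Let $\theta$ have density $\epsilon^{-1}\cos^2\{\pi\theta/(2\epsilon)\}$ on $[-\epsilon,\epsilon]$. This prior has Fisher information $\pi^2/\epsilon^2$. Given $\theta$, draw independent signs $s_{b,1}$ and $s_{b,0}$ with means $c_1\theta$ and $-c_0\theta$. For $i$ in block $b$, put $Y_i(z)=Bs_{b,y}$ if $z_b=y\mathbf 1$, and $Y_i(z)=0$ if $z_b$ is not constant. Then

$$\mathbb E[\tau_n\mid\theta]=B\theta,\qquad\operatorname{Var}(\tau_n\mid\theta)\le2B^2/m.$$

4. **Lower bound.** The data consist of $Z$, whose law does not depend on $\theta$, and the revealed signs. A revealed sign $s_{b,y}$ carries Fisher information at most $c_y^2/(1-\epsilon^2)$. By (6), the total information is at most $m/\{(1-\epsilon^2)\Lambda\}$. The van Trees inequality and the triangle inequality in $L^2$ give

$$\big\{\mathbb E(\widehat\tau-\tau_n)^2\big\}^{1/2}\ge B\Big\{\frac m{(1-\epsilon^2)\Lambda}+\frac{\pi^2}{\epsilon^2}\Big\}^{-1/2}-B\sqrt{\frac2m},$$

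where the expectation includes the prior. Since $\Lambda\to\infty$ and $m/\Lambda\to\infty$, the worst-case risk is at least $(1-\epsilon^2-o(1))B^2\Lambda/m$, uniformly in $D$ and $\widehat\tau$. Letting $\epsilon\downarrow0$ here and in Step 1 proves the formula.

5. **Odd orders.** For odd $k$ we have $\Delta_k=q^k+p^k$. So $\Lambda$ is the $r=k$ term of $A_{d,k}$, and the other terms are $O(d^{k-1})$. ∎

*Proof of Theorem 4.*

1. **Sufficiency.** Each outcome has degree at most $\beta$ in $Z$, and each SNIPE score has degree at most $k_\star$. The estimator and its squared error are therefore polynomials of degree at most $t_\star$, and their expectations under $D$ are the Bernoulli ones. The bound (2) and the zero estimator give the upper half of (1). Steps 2–5 of the proof of Theorem 1 apply to the fixed design $D$, with $\kappa=k_\star$, and give the lower half.

2. **An unfavorable design.** Let $p=1/2$ and $d\ge2\beta$, so that $k_\star$ is odd. Write $\chi_S=\prod_{j\in S}(2z_j-1)$. In each block choose disjoint sets $S_b$ and $S_b'$ of sizes $k_\star$ and $\beta$. Draw one fair sign $\sigma$, and then draw $Z$ uniformly subject to $\chi_{S_b}\chi_{S_b'}=\sigma$ for all $b$.

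   The density of this design relative to the uniform law is

$$\frac12\sum_{\sigma=\pm1}\prod_b\big(1+\sigma\chi_{S_b}\chi_{S'_b}\big)=\sum_{\substack{E\subseteq\{1,\dots,m\}\\|E|\text{ even}}}\ \prod_{b\in E}\chi_{S_b}\chi_{S'_b}.$$

   Every nonconstant term has degree at least $2(\beta+k_\star)$. Hence the design lies in $\mathcal D_{t_\star-1}$.

3. **Two indistinguishable schedules.** Give each unit of block $b$ the schedule

$$\pm\frac{B(\chi_{S_b}+\chi_{S'_b})}{2\cdot3^\beta},$$

with one common sign, and give the remaining units outcome zero. The coefficient mass of $\chi_S$ is $3^{|S|}$, so both schedules lie in $\mathcal C_\beta^{\ell_1}(G,B)$.

   The contrast of $\chi_{S_b}$ is $2$, and that of $\chi_{S_b'}$ is $0$ or $2$. Since $md/n\ge1/2$, the effects are $\pm\tau$ with $\tau\ge B/(2\cdot3^\beta)$. On the event $\sigma=-1$, which has probability $1/2$, every observed outcome is zero under both schedules. The average of the two risks is therefore at least $\tau^2/2\ge B^2/(8\cdot9^\beta)$. ∎
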